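\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\renewcommand{\vec}[1]{\bm{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Generating functional analysis of noisy CDMA detection at late stages: a growing range of validity, and non-convergence of the limiting hard decisions at every load}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the hard-decision parallel interference canceller, started from the matched filter, on a synchronous code-division multiple-access (CDMA) channel with $K$ users, random binary spreading, equal powers and Gaussian noise of positive variance.
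By generating functional analysis, Mimura and Okada derived an effective single-user process that describes a fixed number of stages in the large-system limit.
We extend their result to late stages in two ways.
First, for every system load $\beta<1$, we prove that over $o((\log K)^{1/4})$ stages the empirical law of the decision paths is, with high probability, within $K^{-1/30}$ of the effective law in total variation.
For $\beta\ge1$ the same bound holds over a range that grows with $K$ but is not explicit.
Second, for every $\beta>0$, we prove that the decision of the effective process does not converge in probability, and that it changes after stage $t$ with probability at least $c/(t+1)$, where $c>0$ depends on the load and the noise.
Thus, when the large-system limit is taken first, the critical load for convergence of the decisions is zero.
Both results use a sign pattern of the response function that holds at all stages.
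\end{abstract}

\maketitle

\section{Introduction}

In a code-division multiple-access (CDMA) system, many users transmit over one channel at the same time, and the receiver separates them by their spreading codes.
One of the simplest receivers is the parallel interference canceller (PIC) \cite{VA}.
At each stage it subtracts the interference implied by its current decisions and then decides every bit again.
Two basic questions are how the decisions evolve and whether they settle.

Tanaka analysed optimal detection by the replica method \cite{Tanaka}, and Tanaka and Okada described the PIC approximately by density evolution \cite{TO}.
Mimura and Okada removed the Gaussian approximation of the local field by generating functional analysis (GFA) \cite{MO}, and later treated soft decisions as well \cite{MO2}.
Their saddle-point calculation gives closed equations for a fixed number of stages as the number of users $K$ tends to infinity.
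They report convergence below a critical load $\beta_c$ and oscillation above it.
Rigorous studies of the hard-decision PIC have concentrated on vanishing load \cite{HK,HLV}.

Equations of this type have since been proved for large classes of iterations.
Gaussian conditioning \cite{Bolthausen,BM} covers general first-order methods with Lipschitz nonlinearities \cite{CMW}, and at a fixed number of stages the matrix need not be Gaussian \cite{CL,DGPZ}.
Asymptotic state evolution is also known for message passing with discontinuous denoisers \cite{RTA}.
We therefore claim no novelty for a fixed number of stages.
A growing number of stages has been reached for Gaussian matrices \cite{RV,LW,Reeves}.
For non-Gaussian matrices, the closest result we know is Han's \cite{Han}, which concerns smooth nonlinearities.
It compares two matrix ensembles over $o((\log K/\log\log K)^{1/3})$ stages, while its bound on the distance to the limiting equations is informative for at most order $\log\log K$ stages.
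It does not cover the sign function.
These works do not determine whether the solution of the equations of \cite{MO} converges.

In this paper we treat the model of \cite{MO} itself, with binary codes, hard decisions and positive noise.
For loads below one, we prove that GFA remains valid over $o((\log K)^{1/4})$ stages with polynomially small error.
For other loads we obtain a growing but implicit range (Theorem~\ref{th:valid}).
We also prove that the decision of the effective process fails to converge at every load (Theorem~\ref{th:osc}).
The starting point of both proofs is that the effective process becomes monotone when every second decision is reversed.
Section~\ref{sec:gfa} contains the derivation, and Section~\ref{sec:results} states the two theorems.

\section{System model}

There are $K$ users and $N$ chips, and the system load $\beta=K/N$ is fixed.
The received signal is
\begin{equation}
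\vec y=S\vec b+\sigma\vec n .
\end{equation}
The entries of the $N\times K$ matrix $S$ are independent and uniform on $\{\pm N^{-1/2}\}$, and $\vec n$ is an independent standard Gaussian vector.
We assume $\sigma>0$ unless stated otherwise.
By the symmetry of the codes we may take all information bits $b_k$ equal to $1$.

We write $\vec x(t)$ for the vector of tentative decisions, which is $\hat{\vec b}(t)$ in \cite{MO}.
The PIC starts from $\vec x(-1)=\vec 0$ and iterates
\begin{equation}
\vec x(t+1)=\sgn\vec u(t),\qquad \vec u(t)=S^\top\vec y-(S^\top S-I)\vec x(t),
\end{equation}
with $\sgn 0=1$.
In terms of the error $\vec e(t)=\vec 1-\vec x(t)$, the local field is
\begin{equation}
\vec u(t)=\vec x(t)+S^\top\vec r(t),\qquad \vec r(t)=\sigma\vec n+S\vec e(t).
\end{equation}
Let $\mu_{K,T}$ be the empirical law of the $K$ paths $(x_k(0),\dots,x_k(T))\in\{\pm1\}^{T+1}$.
It determines the bit error rates and the correlations between stages.

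The letters $c$ and $A$ denote positive constants that depend only on $\beta$ and $\sigma$ and may change from line to line.

\section{Generating functional analysis}\label{sec:gfa}

\subsection{Saddle-point equations}

The effective process of \cite{MO} is a scalar process indexed by the stages $t\ge-1$:
\begin{equation}
x(-1)=0,\qquad x(t+1)=\sgn u(t),\qquad u=\hat k+v+\Gamma x .
\label{eq:eff}
\end{equation}
Here $v$ is a centred Gaussian sequence with covariance $R$.
With $e=1-x$ and $Q(s,t)=\E[e(s)e(t)]$, the parameters are
\begin{gather}
H=(I+\beta G)^{-1},\qquad \Gamma=I-H=\beta GH,\qquad \hat k=H\vec 1,\\
D=\sigma^2\vec 1\vec 1^\top+\beta Q,\qquad R=HDH^\top,\\
G(t,s)=\E[x(t)(R^{-1}v)(s)]\quad(s<t),\qquad G(t,s)=0\quad(s\ge t).
\label{eq:G}
\end{gather}
In (\ref{eq:G}), $R$ and $v$ are restricted to the stages before $t$.
The determinant given for $\hat k$ in \cite{MO} equals $H\vec 1$ by Cramer's rule.
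The transposes in $R$ are printed there in the opposite order.
For lower triangular $G$, the order above is the causal one.
Note that
\begin{equation}
u=x+v+He=1+v-\Gamma e .
\label{eq:u}
\end{equation}

The equations determine their solution stage by stage.
Indeed, $R(-1,-1)=\sigma^2+\beta$.
If $R$ is positive definite up to stage $t-1$, then every path $(x(0),\dots,x(t))$ has positive probability.
Hence $Q$, and therefore $R$, is positive definite up to stage $t$.
Let $\mu_T$ be the law of $(x(0),\dots,x(T))$, and put $m(t)=\E x(t)$ and $C(s,t)=\E[x(s)x(t)]$.
Let $\lambda_T>0$ be the minimum of $1$ and the eigenvalues of $Q$ and $R$ restricted to the stages $-1,\dots,T$.

We write $\|\cdot\|$ for the $L^2$ norm and $v[\alpha]=\sum_s\alpha_sv(s)$ for finite linear combinations, and likewise for other sequences.
Let $\Pi$ be the orthogonal projection onto the linear span of the $v(s)$.
Equation (\ref{eq:G}) says that $\Pi x=Gv$.
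It also says that $G(t,s)$ is the derivative of $m(t)$ with respect to a constant added to $v(s)$, with $\hat k$, $\Gamma$ and $R$ held fixed.

We use three standard facts.
First, if $a^\top R^{-1}a\le L^2$, then for any Borel set $E$ and bounded $f$,
\begin{equation}
P(v+a\in E)\ge P(v\in E)^2e^{-L^2},\qquad |\E f(v+a)-\E f(v)|\le L\sup|f| .
\label{eq:shift}
\end{equation}
Both follow from the Gaussian likelihood ratio.
If $F$ lies in the span of the $v(s)$, the shift $a(s)=\E[Fv(s)]$ has $L=\|F\|$.
Second, for a standard Gaussian vector $\xi$ of any dimension and Lipschitz $f$, Pisier's inequality \cite{Pisier} gives
\begin{equation}
\E|f(\xi)-\E f(\xi)|\le\sqrt{\pi/2}\;\E|\nabla f(\xi)| .
\label{eq:pisier}
\end{equation}
Third, suppose that the convex hull of finitely many vectors has distance $\delta>0$ from the origin.
Then its normalized nearest point has inner product at least $\delta$ with each of them.

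\begin{lemma}\label{lem:basic}
The following bounds hold at all stages.

(a) $(1-\sqrt\beta)_+^2D\preceq R\preceq(1+\sqrt\beta)^2D$. Moreover $\|v(t)\|\le A$ and $|\hat k(t)|\le A$.

(b) $\|(\Gamma e)[\alpha]\|\le\sqrt\beta\,\|\Pi x[\alpha]\|$.

(c) $|m(t)|\le m_*:=1-\frac12e^{-1/\sigma^2}$.
\end{lemma}

\begin{proof}
The sequence $w=v+\beta Gv$ has covariance $D$, and
\[
\beta\|(Gv)[\alpha]\|=\beta\|\Pi e[\alpha]\|\le\beta\|e[\alpha]\|\le\sqrt\beta\,\|w[\alpha]\| .
\]
The triangle inequality gives the matrix bounds.
The rest of (a) follows from $D(t,t)\le\sigma^2+4\beta$ and $R(t,t)\ge\sigma^2\hat k(t)^2$.
Part (b) is the inequality $\beta\Gamma Q\Gamma^\top\preceq\Gamma D\Gamma^\top=\beta^2GRG^\top$.

If $\hat k$ is deleted from (\ref{eq:eff}), the path is almost everywhere an odd function of $v$, so each $x(t)$ with $t\ge0$ is unbiased.
Restoring $\hat k$ is a shift with $\hat k^\top R^{-1}\hat k=\vec 1^\top D^{-1}\vec 1\le\sigma^{-2}$.
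By (\ref{eq:shift}), each value of $x(t)$ has probability at least $\frac14e^{-1/\sigma^2}$.
\end{proof}

\subsection{Signs of the response function}

Reversing every second state changes the sign of the couplings, a device familiar from synchronous neural networks \cite{Coolen}.
We apply it to the effective process and put
\begin{align*}
\tilde x(t)&=(-1)^tx(t),& \tilde v(t)&=(-1)^{t+1}v(t),\\
\tilde G(t,s)&=(-1)^{t-s-1}G(t,s),& \tilde H(t,s)&=(-1)^{t-s}H(t,s).
\end{align*}

\begin{lemma}\label{lem:sign}
All entries of $\tilde G$ and $\tilde H$ are non-negative.
Each $\tilde x(t)$ is a non-decreasing function of $\tilde v(-1),\dots,\tilde v(t-1)$.
This remains true if $x(0)$ is forced to take a prescribed value.
\end{lemma}

\begin{proof}
We have $\tilde H=\sum_{j\ge0}(\beta\tilde G)^j$.
Apart from the convention at zero, which does not affect monotonicity,
\begin{equation}
\tilde x(t+1)=\sgn\Bigl((-1)^{t+1}\hat k(t)+\tilde v(t)+\sum_{0\le s<t}\tilde H(t,s)\tilde x(s)\Bigr).
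\label{eq:mono}
\end{equation}
Row $-1$ of $\tilde G$ vanishes.
Suppose that the rows of $\tilde G$ up to $t$ are non-negative.
Then so are those of $\tilde H$, and (\ref{eq:mono}) shows successively that $\tilde x(0),\dots,\tilde x(t+1)$ are non-decreasing in $\tilde v$.
The same argument applies when $x(0)$ is forced.
Finally, $\tilde G(t+1,s)$ is the derivative of $\E\tilde x(t+1)$ with respect to a constant added to $\tilde v(s)$, so it is non-negative.
\end{proof}

The separation between even and odd stages is measured by
\begin{equation}
\kappa_t^2=\min\bigl\{\Var\tilde x[\alpha]:\ \alpha\text{ a probability vector on }\{0,\dots,t\}\bigr\},\qquad\kappa_{-1}=1 .
\end{equation}
Since every path has positive probability, $0<\kappa_t\le1$.
This separation provides a Gaussian direction along which all the $\tilde v(s)$ increase together.

\begin{lemma}\label{lem:dir}
(a) $\sum_s|H(t,s)|\le A/\kappa_t$.

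(b) For $t\ge0$, the span of $v(-1),\dots,v(t)$ contains a unit vector $F_0$, orthogonal to $v(-1)$, with $\E[F_0\tilde v(s)]\ge\sqrt\beta\,\kappa_t$ for $0\le s\le t$.

(c) For $t\ge-1$, this span contains a unit vector $F$ with $\E[F\tilde v(s)]\ge c\kappa_t$ for $-1\le s\le t$.
\end{lemma}

\begin{proof}
Let $\alpha_0,\dots,\alpha_t\ge0$, let $\alpha_{-1}$ be any real number, and put $\alpha'=\tilde H^\top\alpha$.
By Lemma~\ref{lem:sign}, $\alpha'_s\ge\alpha_s$ for $s\ge0$.
Since $R\succeq\beta HQH^\top$,
\begin{equation}
\|\tilde v[\alpha]\|\ge\sqrt{\beta\Var\tilde x[\alpha']}\ge\sqrt\beta\,\kappa_t\sum_{s\ge0}\alpha'_s .
\label{eq:hull}
\end{equation}
Taking for $\alpha$ the unit vector at $t$ bounds $\sum_{s\ge0}|H(t,s)|$ by $A/\kappa_t$.
The remaining entry is $H(t,-1)=\hat k(t)-\sum_{s\ge0}H(t,s)$, and (a) follows.

Project $\tilde v(0),\dots,\tilde v(t)$ onto the orthogonal complement of $v(-1)$.
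By (\ref{eq:hull}), the convex hull of the projections has distance at least $\sqrt\beta\kappa_t$ from the origin, which gives (b).
For (c), normalize $F_0+c\kappa_tv(-1)$ with $c$ small, or normalize $v(-1)$ if $t=-1$.
\end{proof}

\subsection{Separation of even and odd stages}

We now show that such a direction produces separation at the next stage.
For a non-empty set $\mathcal I$ of non-negative stages, let
\[
\osc(\mathcal I)=\sup_{s,s'\in\mathcal I}[1-C(s,s')] .
\]
Fix $t\ge-1$ and take $F$ from Lemma~\ref{lem:dir}(c).
Complete it by a standard Gaussian vector $\xi$ to an orthonormal basis of the span of $v(-1),\dots,v(t)$.

\begin{lemma}\label{lem:key}
(a) $\Cov(\tilde x(s),\tilde x(s')\mid\xi)\ge0$ for $0\le s,s'\le t+1$.

(b) Let $\mathcal I\subset\{0,\dots,t+1\}$ satisfy $\osc(\mathcal I)\le(1-m_*)/6$.
Let $\alpha$ be a probability vector on $\mathcal I$, and put $V=\E\Var(\tilde x[\alpha]\mid\xi)$.
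Then, for a constant $A_0\ge1$ depending only on $\beta$ and $\sigma$,
\begin{equation}
\frac1V\le A_0\Bigl(\frac1{\kappa_t}+\frac{\osc(\mathcal I)}{\kappa_t^2}\Bigr).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Write $\tilde v(s)=\gamma_sF+a_s\cdot\xi$, where $\gamma_s\ge c\kappa_t$ and $|a_s|\le A$.
By Lemma~\ref{lem:sign} and (\ref{eq:mono}), $\tilde x(s)$ increases from $-1$ to $1$ as $F$ runs over the real line.
Thus $\tilde x(s)=\sgn(F-\tau_s(\xi))$ whenever $F\ne\tau_s(\xi)$, with a finite threshold $\tau_s$.
Non-decreasing functions of one random variable have non-negative covariance, which proves (a).

If $\xi$ moves by a distance $\delta$, an increase of $F$ by $A\delta/\kappa_t$ prevents every $\tilde v(s)$ from decreasing.
Hence $\tau_s$ is $(A/\kappa_t)$-Lipschitz.
With $\Phi$ and $\phi$ the standard Gaussian distribution function and density,
\[
\E[\tilde x(s)\mid\xi]=1-2\Phi(\tau_s),\qquad \E[F\tilde x(s)\mid\xi]=2\phi(\tau_s).
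\]
Consider the average of the original decisions, $f(\xi)=\E[x[\alpha]\mid\xi]\in[-1,1]$.
Almost everywhere,
\[
|\nabla f|\le\frac A{\kappa_t}\sum_s2\alpha_s\phi(\tau_s)
=\frac A{\kappa_t}\E[F\tilde x[\alpha]\mid\xi]
\le\frac A{\kappa_t}\Var(\tilde x[\alpha]\mid\xi)^{1/2}.
\]
Therefore $\E|\nabla f|^2\le AV/\kappa_t^2$.
By (a), $\Var(x[\alpha]\mid\xi)\le\Var(\tilde x[\alpha]\mid\xi)$, so
\begin{equation}
\zeta:=\E(1-f^2)=1-\|x[\alpha]\|^2+\E\Var(x[\alpha]\mid\xi)\le\osc(\mathcal I)+V .
\label{eq:zeta}
\end{equation}

We claim that
\begin{equation}
V\,(V+\osc(\mathcal I))\ge c\kappa_t^2 .
\label{eq:product}
\end{equation}
If $\zeta>(1-m_*)/3$, then (\ref{eq:zeta}) gives $V\ge(1-m_*)/6$, and the claim holds.
Otherwise we use the chain-rule argument of Modica and Mortola \cite{MM}.
Put $\psi=(3f-f^3)/2$.
Then $|\psi|\ge f^2$ and $|\psi-f|\le(1-f^2)/2$.
Since $|\E f|\le m_*$,
\[
\E|\psi-\E\psi|\ge(1-\zeta)-(m_*+\zeta/2)\ge(1-m_*)/2 .
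\]
On the other hand, (\ref{eq:pisier}) and the Cauchy--Schwarz inequality give
\[
\E|\psi-\E\psi|\le A\,\E[(1-f^2)|\nabla f|]\le A\sqrt{\zeta V}/\kappa_t .
\]
Together with (\ref{eq:zeta}), this proves (\ref{eq:product}).
Considering the cases $V\ge\osc(\mathcal I)$ and $V<\osc(\mathcal I)$ gives (\ref{eq:key}).
\end{proof}

Set $c_0=\min\{(1-m_*)/6,\ 1/(2A_0)\}$.

\begin{proposition}\label{prop:sep}
Suppose that $\{0,\dots,T\}$ is partitioned into $n$ classes $\mathcal I_j$ with $\sum_j\osc(\mathcal I_j)\le c_0$.
Then $\kappa_T\ge c/n$, and $1-C(s,s')\ge c/n$ whenever $0\le s,s'\le T$ and $s-s'$ is odd.
\end{proposition}

\begin{proof}
We show by induction that $\kappa_t^{-1}\le2A_0n$ for $-1\le t\le T$.
This holds for $t=-1$.
Assume it for some $t<T$, and let $\alpha$ be a probability vector on $\{0,\dots,t+1\}$.
Let $w_j$ be its mass on $\mathcal I_j$.
For $w_j>0$, let $V_j$ be the quantity $V$ of Lemma~\ref{lem:key} for its normalized restriction to $\mathcal I_j$.
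By Lemma~\ref{lem:key}(a) and the Cauchy--Schwarz inequality,
\[
\Var\tilde x[\alpha]\ge\E\Var(\tilde x[\alpha]\mid\xi)\ge\sum_jw_j^2V_j\ge\Bigl(\sum_jV_j^{-1}\Bigr)^{-1},
\]
where the sums run over $w_j>0$.
Now (\ref{eq:key}) completes the induction:
\[
\kappa_{t+1}^{-2}\le A_0\bigl(n\kappa_t^{-1}+c_0\kappa_t^{-2}\bigr)\le(2A_0n)^2 .
\]
If $s-s'$ is odd, apply Lemma~\ref{lem:key} with $t=T-1$ and $\mathcal I=\{s\}$.
This gives
\[
2[1-C(s,s')]=\|\tilde x(s)+\tilde x(s')\|^2\ge\E\Var(\tilde x(s)\mid\xi)\ge\kappa_{T-1}/A_0\ge c/n .\qedhere
\]
\end{proof}

A partition into single stages is always admissible.
Thus, at every load and for all $t\ge0$,
\begin{equation}
\kappa_t\ge\frac c{t+1},\qquad \sum_s|H(t,s)|\le A(t+1).
\label{eq:poly}
\end{equation}
In particular, the Onsager reaction term $(\Gamma x)(t)$ grows at most linearly in $t$ on every path.

\subsection{Non-degeneracy of the covariance}

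To follow a finite system over many stages we need a lower bound on $\lambda_T$.
We obtain it from the paths whose first error occurs at a prescribed stage.
Put $\omega(t)=H(t,-1)$ for $t\ge0$, and $\omega(-1)=0$.
By (\ref{eq:u}), if no error has occurred up to stage $s\ge-1$, then $u(s)$ equals
\begin{equation}
U(s)=1+\omega(s)+v(s).
\end{equation}

\begin{lemma}\label{lem:omega}
For $-1\le s<t$ we have $|\omega(t)-\omega(s)|\le A(t+1)\|x(t)-x(s)\|$.
\end{lemma}

\begin{proof}
For $s=-1$ this follows from (\ref{eq:poly}).
Let $s\ge0$, and put $\ell=\|x(t)-x(s)\|$ and $\Theta=(He)(t)-(He)(s)$.
Let $\psi_\pm(z)$ be the conditional mean of $\Theta$ given $u(-1)=z$, when $x(0)$ is forced to be $\pm1$.

We first show that $\psi_\pm$ are Lipschitz.
A change of $z$ by $\delta$ changes the conditional mean of each $\tilde v(j)$ by at most $A|\delta|$.
By Lemma~\ref{lem:dir}(b), this change lies between the two shifts $\pm(A|\delta|/\kappa_t)\E[F_0\tilde v(j)]$ for $0\le j\le t$.
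Since $F_0$ is orthogonal to $v(-1)$, (\ref{eq:shift}) applies to these shifts of the conditional law with $L=A|\delta|/\kappa_t$.
By monotonicity, the conditional mean of each $x(j)$, $j\le t$, changes by at most $A|\delta|/\kappa_t$.
By (\ref{eq:poly}), $\psi_\pm$ are therefore $A(t+1)^2$-Lipschitz.

The identity $H=I-\beta HG$ shows that $\omega(t)-\omega(s)$ is $\beta$ times the derivative of $\E\Theta$ with respect to a constant added to $u(-1)$.
This constant acts only through $x(0)$.
Hence
\[
\omega(t)-\omega(s)=\beta\rho(0)[\psi_+(0)-\psi_-(0)],
\]
where $\rho$ is the density of $u(-1)\sim N(1,\sigma^2+\beta)$.

Write $\Theta=e(t)-e(s)-\Theta'$ with $\Theta'=(\Gamma e)(t)-(\Gamma e)(s)$.
We have $\E|e(t)-e(s)|=\ell^2/2$.
Lemma~\ref{lem:basic}(b) and H\"older's inequality with exponents $4$ and $4/3$ give
\[
\|\Theta'\|\le\sqrt\beta\,\|\Pi(x(t)-x(s))\|\le A\ell^{3/2}.
\]
On the event $0<\pm u(-1)<\delta$ the forced process is the actual one.
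For $\delta\le1$ this event has probability of order $\delta$.
Averaging $\psi_\pm$ over it yields
\[
|\psi_\pm(0)|\le A\bigl[(t+1)^2\delta+\ell^2\delta^{-1}+\ell^{3/2}\delta^{-1/2}\bigr].
\]
Take $\delta=\ell/(t+1)$.
\end{proof}

\begin{proposition}\label{prop:nondeg}
Let $\beta<1$, and let $E_t$ be the event $x(0)=\dots=x(t-1)=1$, $x(t)=-1$.
Then $P(E_t)\ge e^{-A(t+1)^3}$ and $\lambda_t\ge e^{-A(t+1)^3}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Clearly $P(E_0)\ge c$.
Fix $t\ge0$.
The event $E_{t+1}$ says that $U(t)<0$ and $U(s)\ge0$ for $-1\le s<t$.
For these $s$, put
\[
\ell_s=\|x(t)-x(s)\|,\qquad Z_s=[v(s)-v(t)]/\ell_s,
\]
and let $Z_s^\perp$ be the component of $Z_s$ orthogonal to $v(t)$.
Lemma~\ref{lem:basic}(a) gives $\|Z_s\|\le A$ and $c\le\|v(t)\|\le A$.

For a probability vector $\alpha$, let $Y=\sum_s\alpha_s[x(t)-x(s)]/\ell_s$.
Every term of $Y$ is zero or has the sign of $x(t)$.
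Thus $\|Y\|^2\ge\sum_s\alpha_s^2\ge1/(t+1)$.
For any real $a$, Lemma~\ref{lem:basic}(a) gives
\[
\|Z[\alpha]+av(t)\|^2\ge(1-\sqrt\beta)^2\bigl(\sigma^2a^2+\beta\|Y+ae(t)\|^2\bigr)\ge c\|Y\|^2\ge\frac c{t+1}.
\]
Hence some $F_1$ in the span of the $Z_s^\perp$ satisfies $\|F_1\|^2\le A(t+1)$ and $\E[F_1Z_s^\perp]\ge1$ for all $s$.
By Chebyshev's inequality, $\min_sZ_s^\perp\ge-A(t+1)$ with probability at least $1/2$.
Apply (\ref{eq:shift}) to a multiple of $F_1$ of order $t+1$.
For any fixed $A_1$ we obtain
\begin{equation}
P\bigl(\min_sZ_s^\perp\ge A_1(t+1)\bigr)\ge e^{-A(t+1)^3},
\label{eq:cone}
\end{equation}
where $A$ now also depends on $A_1$.

Let $\ell=\min_s\ell_s$, so that $P(E_t)^{1/2}\le\ell\le\ell_{-1}=1$.
The event $-\ell\le U(t)<0$ is independent of the $Z_s^\perp$.
By (\ref{eq:poly}) its probability is at least $\ell e^{-A(t+1)^2}$, and on it $|v(t)|\le A(t+1)$.
On this event, Lemma~\ref{lem:omega} gives
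\[
U(s)=U(t)+\ell_sZ_s+\omega(s)-\omega(t)\ge\ell_s\bigl[Z_s^\perp-A_1(t+1)\bigr]
\]
for a suitable $A_1=A_1(\beta,\sigma)$.
Combining this with (\ref{eq:cone}), we find
\[
P(E_{t+1})\ge P(E_t)^{1/2}e^{-A(t+1)^3}.
\]
The first claim follows by induction, with $A$ doubled.

Now let $\alpha$ be any real vector on $\{-1,\dots,t\}$, and put $h=\|e[\alpha]\|/\min_{s\le t+1}P(E_s)^{1/2}$.
Each $E_s$ with $s\le t+1$ contains a path on which $|e[\alpha]|\le h$.
For $s=t+1$ this gives $|\alpha_{-1}|\le h$.
For $0\le s\le t$ it then gives $|\alpha_s|\le h+\sum_{j>s}|\alpha_j|$.
Hence $\sum_s|\alpha_s|\le2^{t+1}h$, and the smallest eigenvalue of $Q$ is at least $4^{-t-1}\min_{s\le t+1}P(E_s)$.
Finally, $R\succeq(1-\sqrt\beta)^2\beta Q$.
\end{proof}

\subsection{Finite systems with binary spreading}\label{sec:finite}

We return to the PIC at an arbitrary load.
Let $T=T_K\ge0$ and put $\Lambda=(T+2)\lambda_T^{-1}\log K$.
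Assume that
\begin{equation}
(T+2)\log\Lambda=o(\log K),
\label{eq:range}
\end{equation}
so that $\Lambda^{A(T+2)}=K^{o(1)}$ for every fixed $A$.

\begin{proposition}\label{prop:finite}
Under (\ref{eq:range}), for all large $K$,
\[
P\bigl(\|\mu_{K,T}-\mu_T\|_{\rm TV}>K^{-1/30}\bigr)\le K^{-2}.
\]
\end{proposition}

The proof compares densities by Lindeberg's method and absorbs the loss in an exponentially small Gaussian probability.
Dembo, Lubetzky and Zeitouni used this strategy for Langevin dynamics \cite{DLZ}.
The PIC has no thermal noise, so we first represent it as one member of a small family of noisy iterations.
Chips with large residuals are left out of the replacement.

\begin{proof}
\emph{Step 1: labelled runs.}
Set
\[
\varepsilon=K^{-0.15},\qquad \varepsilon'=3\varepsilon\log^2K,\qquad M=K^{0.05},\qquad d_s=\lceil\Lambda^{2s+6}K^{0.9}\rceil .
\]
For $-1\le s\le T$ we have $d_s=K^{0.9+o(1)}$.
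A \emph{label} consists of the following deterministic data, with $-1\le s<T$:
\begin{itemize}
\item a set $J$ of at most $\Lambda K^{0.9}$ chips;
\item vectors $\vec z(s)\in\mathbb R^N$ supported on $J$, with entries in $K^{-1}\mathbb Z\cap[-K,K]$;
\item sets $B_s$ of fewer than $d_s$ users.
\end{itemize}
Let $\vec\eta(s)$ and $\vec\eta'(s)$ be independent of $(S,\vec n)$, with independent entries of density $1/(\pi\cosh\eta)$.
The run with a given label starts from $\vec x(-1)=\vec 0$ and computes
\begin{equation}
\hat{\vec r}(s)=1_{J^c}[\sigma\vec n+S\vec e(s)+\varepsilon\vec\eta(s)],\qquad
\hat{\vec u}(s)=\vec x(s)+S^\top[\hat{\vec r}(s)+\vec z(s)]+\varepsilon\vec\eta'(s).
\label{eq:run}
\end{equation}
It sets $x_k(s+1)=\sgn\hat u_k(s)$ for $k\notin B_s$, and takes the opposite sign for $k\in B_s$.

Let $\mathcal C_s$ be the event that, for all $j\le s$,
\[
\max_\mu|\hat r_\mu(j)|\le2M,\qquad \max_{\mu\in J}|z_\mu(j)-\sigma n_\mu-(S\vec e(j))_\mu|\le1/K .
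\]
For $s<T$, let $\mathcal A_s$ be the event that $\mathcal C_s$ holds and at least $d_s$ users have $|\hat u_k(s)|\le\varepsilon'$.
Let $\mathcal A_T$ be the event that $\mathcal C_{T-1}$ holds and the empirical path law of the run is at distance more than $K^{-1/30}$ from $\mu_T$.

Let $P_J$ be the probability under which the rows of $S$ outside $J$ have independent $N(0,1/N)$ entries, while the rows in $J$ remain binary.
Appendix~\ref{app} proves that, for large $K$ and uniformly in the label,
\begin{equation}
P_J(\mathcal A_s)\le2e^{-d_s},\qquad -1\le s\le T .
\label{eq:hybrid}
\end{equation}

\emph{Step 2: return to binary codes.}
Condition on $\vec n$ and the rows in $J$.
The event $\mathcal A_s$ is then determined by the values of $\hat{\vec r}(j)$ and $\hat{\vec u}(j)$ for $j\le\min(s,T-1)$.
These values also determine the decisions.
Their joint density is the product of the densities of the added noises, evaluated at the values that (\ref{eq:run}) requires.

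Fix values with $|\hat r_\mu(j)|\le2M$, and regard this density as a function $p(a)$ of one entry $a=S_{\mu k}$ with $\mu\notin J$.
At most $2(T+1)$ factors depend on $a$, and the first four derivatives of $\log\cosh$ are bounded.
Hence $|(\log p)^{(i)}|\le L^i$ for $1\le i\le4$, where $L=A(T+2)M/\varepsilon=K^{0.2+o(1)}$.
It follows that
\[
|p^{(4)}(a)|\le AL^4e^{L|a|}p(0),\qquad p(a)\ge e^{-L|a|}p(0).
\]
The binary and Gaussian entries have the same first three moments, and $L=o(\sqrt N)$.
By Taylor's formula, the binary average of $p$ is at most $1+AL^4/N^2$ times its Gaussian average.
Replacing the at most $NK$ entries in turn and integrating gives
\begin{equation}
P(\mathcal A_s)\le\exp(K^{0.8+o(1)})\,P_J(\mathcal A_s).
\label{eq:lind}
\end{equation}

The event $\mathcal A_s$ depends on the label only through $J$, $\vec z$ and the $B_j$ with $j<s$.
The logarithm of the number of these choices is at most
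\[
A\Lambda^2K^{0.9}+A\log K\sum_{j<s}d_j=o(d_s).
\]
By (\ref{eq:hybrid}) and (\ref{eq:lind}), the probability that some $\mathcal A_s$ occurs for some label is at most $\sum_se^{-d_s/2}\le K^{-3}$.

\emph{Step 3: the PIC is a labelled run.}
Outside an event of probability $2e^{-cK}$, the operator norm of $S$ is at most $A$ and $|\vec n|\le2\sqrt N$ \cite{Vershynin}.
Then $|\vec r(s)|^2\le AN$ at every stage of the PIC.
Let $J$ be the set of chips with $|r_\mu(s)|>M$ for some $s<T$.
Its size is at most $A(T+1)N/M^2\le\Lambda K^{0.9}$.
Let $\vec z(s)$ be $1_J\vec r(s)$ rounded to the grid, and define $\hat{\vec r}$ and $\hat{\vec u}$ by (\ref{eq:run}) with the decisions of the PIC.

The added noises are independent of $S$ and $J$.
So, outside an event of probability $K^{-3}$, all entries of $\vec\eta(s)$, $\vec\eta'(s)$ and $S^\top1_{J^c}\vec\eta(s)$ are at most $\log^2K$ in modulus.
Then the conditions defining $\mathcal C_{T-1}$ hold, and $|\hat u_k(s)-u_k(s)|\le\varepsilon'$ for all $k$ and $s$.
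Let $B_s$ be the set of users for which $\sgn\hat u_k(s)\ne\sgn u_k(s)$.
All of them have $|\hat u_k(s)|\le\varepsilon'$.

If $|B_s|\ge d_s$ for some $s$, take the first such $s$.
Up to the computation of $\hat{\vec u}(s)$ the PIC coincides with a labelled run, and $\mathcal A_s$ occurs for that label.
If there is no such $s$, the PIC coincides with a labelled run up to stage $T$.
A distance above $K^{-1/30}$ then implies $\mathcal A_T$ for that label.
Step 2 bounds the probability of both cases.
\end{proof}

\section{Results and discussion}\label{sec:results}

We can now state the two results.

\begin{theorem}\label{th:valid}
Let $\sigma>0$, $0<\beta<1$ and $T=o((\log K)^{1/4})$.
For all large $K$, with probability at least $1-K^{-2}$,
\[
\|\mu_{K,T}-\mu_T\|_{\rm TV}\le K^{-1/30}.
\]
In particular, the bit error rate is within $K^{-1/30}$ of $[1-m(t)]/2$ simultaneously for all $0\le t\le T$.
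For arbitrary $\beta>0$, the same holds whenever $T$ satisfies (\ref{eq:range}).
This includes every fixed $T$ and every $T$ that tends to infinity slowly enough.
\end{theorem}

\begin{proof}
The general statement is Proposition~\ref{prop:finite}, together with $\lambda_T>0$.
For $\beta<1$, Proposition~\ref{prop:nondeg} gives $(T+2)\log\Lambda\le A(T+2)^4+(T+2)\log\log K$, so (\ref{eq:range}) holds.
\end{proof}

\begin{theorem}\label{th:osc}
For every $\beta>0$ and $\sigma>0$ there is $c>0$ such that the effective process (\ref{eq:eff}) has the following properties.

(a) If $0\le s<t$ and $t-s$ is odd, then $P(x(s)\ne x(t))\ge c/t$.

(b) At least one of the following holds:
\begin{align}
\inf_{s,t\ge0,\ t-s\ {\rm odd}}P(x(s)\ne x(t))&>0 &&\text{(persistent oscillation)},\label{eq:altA}\\
\limsup_{s,t\to\infty,\ t-s\ {\rm even}}P(x(s)\ne x(t))&\ge c &&\text{(persistent drift)}.\label{eq:altB}
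\end{align}

(c) The decision $x(t)$ does not converge in probability, and with positive probability it changes infinitely often.
\end{theorem}

\begin{proof}
Recall that $P(x(s)\ne x(t))=[1-C(s,t)]/2$.
Part (a) is Proposition~\ref{prop:sep} for the partition of $\{0,\dots,t\}$ into single stages.

Suppose that the upper limit in (\ref{eq:altB}) is less than $c_0/4$.
Then there is $t_0$ such that the even stages from $t_0$ on have $\osc\le c_0/2$, and so do the odd stages from $t_0$ on.
These two classes and the single stages before $t_0$ give an admissible partition of every $\{0,\dots,T\}$ into at most $t_0+2$ classes.
Proposition~\ref{prop:sep} bounds the infimum in (\ref{eq:altA}) below by $c/(t_0+2)$.
This proves (b).

Either alternative shows that $x(t)$ is not a Cauchy sequence in probability.
In particular it is not almost surely eventually constant, which proves (c).
\end{proof}

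Together, the theorems give statements about the detector itself.
At every load there is $p>0$ with the following property.
However large $t_0$ is, there are stages $t>s\ge t_0$ at which at least $pK$ decisions differ, with probability tending to one.
For $\beta<1$ and $T=o((\log K)^{1/4})$, with the probability given in Theorem~\ref{th:valid}, at least $cK/(t+1)$ users change their decision after each stage $0\le t<T$.
In that case the vectors $\vec x(0),\dots,\vec x(T)$ are also all distinct, because $P(E_t)\ge K^{-o(1)}$ for $t\le T$.
So the PIC completes no cycle of any period during these stages.

In \cite{MO}, the load $\beta=0.5$ is placed below $\beta_c$ at $E_b/N_0=7$ and $9$~dB.
By Theorem~\ref{th:osc}, $\beta_c=0$ if convergence refers to the decisions and the large-system limit is taken first.
This does not conflict with the error curves shown there.
Our constants are very small at high signal-to-noise ratio, and the theorem does not say whether the scalar $m(t)$ has a limit.

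The assumption $\sigma>0$ cannot be dropped from Theorem~\ref{th:osc}.
The matrix bounds of Lemma~\ref{lem:basic}(a), and Lemma~\ref{lem:basic}(b), also hold at $\sigma=0$.
For $\beta\le1$ and $P_b(t)=P(x(t)=-1)$, they give
\[
\E v(t)^4\le A'\beta^2P_b(t)^2,\qquad \|(\Gamma e)(t)\|^2\le A'\beta P_b(t)^{3/2},
\]
with an absolute constant $A'$.
By (\ref{eq:u}) and Markov's inequality, $P_b(t+1)\le20A'\beta P_b(t)^{3/2}$.
Without noise and at small load, the effective process therefore converges to the transmitted bit.

Some questions remain open.
A finite PIC always ends in a fixed point or a cycle of period two \cite{GO}.
We expect (\ref{eq:altA}) to hold, but we have not excluded (\ref{eq:altB}), and we have not exchanged the limits $K\to\infty$ and $t\to\infty$.
The exponents $1/4$ and $1/30$ are not claimed to be optimal.
The restriction $\beta<1$ enters only through the lower bound on $R$ used in Proposition~\ref{prop:nondeg}.

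\section{Conclusions}

We have analysed the late stages of the hard-decision PIC with binary spreading and positive channel noise.
For loads below one, the equations of Mimura and Okada describe the decision paths over $o((\log K)^{1/4})$ stages with polynomially small error.
At every load, their response function alternates in sign, and their Onsager reaction term grows at most linearly.
The decision of the effective process does not converge at any load.

\appendix

\section{Gaussian conditioning for a labelled run}\label{app}

We prove (\ref{eq:hybrid}) by the conditioning method of \cite{Bolthausen,BM}.
As in \cite{LW,Reeves}, the run is coupled to an ideal process through its Gaussian innovations.
Fix a label and work under $P_J$.
In this appendix, $\ip{\cdot}{\cdot}$ is the inner product divided by the dimension, and $\|\cdot\|$ is the corresponding norm.
Put $\theta=K^{-0.04}$.

\emph{Representation.}
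Complete the rows of $S$ outside $J$ by independent rows to a matrix $S'$ with $N(0,1/N)$ entries.
Since $\hat{\vec r}(s)$ vanishes on $J$, the run uses $S'$ only through the successive products $S'\vec e(s)$ and $S'^\top\hat{\vec r}(s)$.
Let $\vec q_s$ and $\vec p_s$ be the Gram--Schmidt orthonormalizations of $\vec e(s)$ and $\hat{\vec r}(s)$.
In a degenerate step, choose a new orthonormal vector as a function of the past.

Given the earlier products, the part of $S'$ orthogonal to all earlier $\vec p_j$ and $\vec q_i$ keeps its Gaussian law.
After adding independent Gaussian variables in the missing directions, we obtain
\begin{align}
S'\vec q_i&=\sqrt\beta\Bigl(\vec g_i-\sum_{j<i}\ip{\vec g_i}{\vec p_j}\vec p_j\Bigr)+\beta\sum_{j<i}\ip{\vec\xi_j}{\vec q_i}\vec p_j,\label{eq:c1}\\
S'^\top\vec p_j&=\Bigl(\vec\xi_j-\sum_{i\le j}\ip{\vec\xi_j}{\vec q_i}\vec q_i\Bigr)+\beta^{-1/2}\sum_{i\le j}\ip{\vec g_i}{\vec p_j}\vec q_i .\label{eq:c2}
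\end{align}
Each of $\vec g_{-1},\vec\xi_{-1},\vec g_0,\vec\xi_0,\dots$ is standard Gaussian and independent of everything that precedes it.
This includes $\vec n$, all added noises and the binary rows of $S$.

Let $Q=L_QL_Q^\top$ and $R=L_RL_R^\top$ be the Cholesky factorizations.
With the matrices acting on the stage index, define
\[
\vec w^\circ(s)=\sigma\vec n+\sqrt\beta(L_Q\vec g)(s),\qquad \vec r^\circ=H\vec w^\circ,\qquad \vec v^\circ=L_R\vec\xi .
\]
Let $(x_k^\circ,e_k^\circ,u_k^\circ)$ be the effective process driven by $v_k^\circ$.
These are $K$ independent copies of (\ref{eq:eff}).
Also put $\vec\nu(s)=S^\top\vec z(s)/\|\vec z(s)\|$, with $\vec\nu(s)=\vec 0$ if $\vec z(s)=\vec 0$.
This vector depends only on the binary rows.
Its entries are independent, centred and uniformly sub-Gaussian.

\emph{A good event.}
Let $\Omega$ be the event that the following hold at all relevant stages.
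\begin{enumerate}
\item[(i)] $|\ip{\vec\xi_j}{\vec q_i}|\le\theta$ for $i\le j$, and $|\ip{\vec g_i}{\vec p_j}|\le\theta$ for $j<i$.
\item[(ii)] Each inner product below is within $\theta$ of its mean, which is shown after the arrow:
\begin{align*}
\ip{\vec e^\circ(s)}{\vec e^\circ(j)}&\to Q(s,j),&\ip{\vec r^\circ(s)}{\vec r^\circ(j)}&\to R(s,j),\\
\ip{\vec e^\circ(s)}{\vec\xi_j}&\to-(GL_R)(s,j),&\ip{\vec r^\circ(s)}{\vec g_j}&\to\sqrt\beta(HL_Q)(s,j),\\
\ip{\vec e^\circ(s)}{\vec\nu(s)}&\to0,&\ip{\vec g_j}{\vec g_j}&\to1 .
\end{align*}
The same accuracy holds for the frequency of each path among the $x_k^\circ$, and uniformly for the empirical distribution function of each $\vec u^\circ(s)$.
\item[(iii)] $K^{-1}\sum_k|a_k|1\{|a_k|>\log K\}\le\theta$ for $\vec a=\vec\xi_j,\vec\nu(j),\vec\eta'(j)$, and $N^{-1}\sum_\mu|\eta_\mu(j)|\le A$.
\item[(iv)] $\|1_J\vec n\|\le\theta$ and $\|1_{J(s)}\vec r^\circ(s)\|\le\theta$, where $J(s)=J\cup\{\mu:|r_\mu^\circ(s)|>2M\}$.
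\end{enumerate}
Each condition fails with probability at most $2e^{-cK\theta^2}$.
For (i), the variables are centred Gaussian with variance $1/K$ or $1/N$.
For (ii) and (iii), use Bernstein's inequality \cite{Vershynin} and the Dvoretzky--Kiefer--Wolfowitz inequality.
For (iv), use Markov's inequality with $|J|=o(K\theta^2)$ and
\[
\E\exp\Bigl(c\sum_{\mu\in J(s)}r_\mu^\circ(s)^2\Bigr)\le2^{|J|+1},
\]
and argue in the same way for $\vec n$.
There are $K^{o(1)}$ conditions, so
\begin{equation}
P_J(\Omega^c)\le\exp(-K^{0.91})\le e^{-d_T}.
\label{eq:Omega}
\end{equation}

Expand $\vec e(s)$ and $\hat{\vec r}(s)$ in their orthonormal bases.
By (i), equations (\ref{eq:c1}) and (\ref{eq:c2}) become
\begin{align}
S'\vec e(s)&=\sqrt\beta\sum_{i\le s}\ip{\vec e(s)}{\vec q_i}\vec g_i+\beta\sum_{j<s}\bigl[\ip{\vec e(s)}{\vec\xi_j}+O(\Lambda\theta)\bigr]\vec p_j,\label{eq:d1}\\
S'^\top\hat{\vec r}(s)&=\sum_{j\le s}\ip{\hat{\vec r}(s)}{\vec p_j}\vec\xi_j+\beta^{-1/2}\sum_{i\le s}\bigl[\ip{\hat{\vec r}(s)}{\vec g_i}+O(\Lambda\theta\|\hat{\vec r}(s)\|)\bigr]\vec q_i .\label{eq:d2}
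\end{align}

\emph{Propagation of errors.}
Put $\Delta_s=\Lambda^{A_2(s+1)}\theta$, where $A_2$ is a large constant, so that $\Delta_s\le K^{-0.04+o(1)}$ for $s\le T$.
Consider the following statement.
\begin{quote}
$(\mathrm I_s)$: At most $\Delta_sK$ users have $x_k(j)\ne x_k^\circ(j)$ for some $j\le s$, and $\|\hat{\vec r}(j)-\vec r^\circ(j)\|\le\Delta_s$ for $j<s$.
\end{quote}
It is trivial for $s=-1$.
We show that on $\Omega\cap\mathcal C_s$ it implies $(\mathrm I_{s+1})$.
Write $\simeq$ for equality up to $\Lambda^A\Delta_s$, in norm for vectors, where $A$ does not depend on $A_2$.

The Cholesky factor $L$ of a matrix $X$ satisfies $\|dL\|_{\rm F}\le\|L\|_{\rm op}\|L^{-1}\|_{\rm op}^2\|dX\|_{\rm F}$.
Hence $L$ and $L^{-1}$ are $\Lambda^A$-Lipschitz functions of $X$ within distance $\lambda_T/2$ of any leading block of $Q$ or $R$.
The Gram--Schmidt coefficients of a sequence of vectors form the Cholesky factor of its Gram matrix.

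The errors $e_k(j)$ are bounded.
By $(\mathrm I_s)$, (ii) and (iii), the Gram matrix of $\vec e(-1),\dots,\vec e(s)$ is therefore $\simeq Q$, and
\[
\ip{\vec e(s)}{\vec\xi_j}\simeq-(GL_R)(s,j),\qquad \ip{\vec e(s)}{\vec\nu(s)}\simeq0 .
\]
These errors are linear in the fraction of mismatched users, which is what allows the induction to run for many stages.
It follows that $\ip{\vec e(s)}{\vec q_i}\simeq L_Q(s,i)$, and that $q_{i,k}\simeq(L_Q^{-1}e_k)(i)$ for $i\le s$ and every user $k$.
In the same way, $\vec p_j\simeq(L_R^{-1}\vec r^\circ)(j)$ for $j<s$.
Now (\ref{eq:d1}) gives
\[
\vec r'(s):=\sigma\vec n+S'\vec e(s)\simeq\vec w^\circ(s)-\beta(G\vec r^\circ)(s)=\vec r^\circ(s).
\]

On $\mathcal C_s$ we have $|\hat r_\mu(s)|\le2M$.
For $\mu\in J(s)$ this implies $|\hat r_\mu(s)-r^\circ_\mu(s)|\le2|r^\circ_\mu(s)|$.
For the other chips,
\[
|\hat r_\mu(s)-r_\mu^\circ(s)|\le|r'_\mu(s)-r_\mu^\circ(s)|+\min\{\varepsilon|\eta_\mu(s)|,4M\}.
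\]
The square of the last term is at most $4M\varepsilon|\eta_\mu(s)|$, and $M\varepsilon\le\theta^2$.
By (iii) and (iv), $\hat{\vec r}(s)\simeq\vec r^\circ(s)$.
Consequently, for $i,j\le s$,
\begin{equation}
\ip{\hat{\vec r}(s)}{\vec p_j}\simeq L_R(s,j),\qquad \ip{\hat{\vec r}(s)}{\vec g_i}\simeq\sqrt\beta(HL_Q)(s,i).
\label{eq:coef}
\end{equation}
Next, take the inner product of $\vec z(s)$ with the approximate identity for $\vec z(s)$ in $\mathcal C_s$.
This gives
\[
\|\vec z(s)\|\le\sigma\|1_J\vec n\|+\beta|\ip{\vec e(s)}{\vec\nu(s)}|+1/K\simeq0 .
\]

Call a user exceptional if one of its entries in $\vec\xi_j$, $\vec\nu(j)$ or $\vec\eta'(j)$ exceeds $\log K$ in modulus.
By (iii), there are at most $3(T+1)\theta K$ such users.
For every other user, (\ref{eq:run}), (\ref{eq:d2}) and (\ref{eq:coef}) give
\[
\hat u_k(s)\simeq x_k(s)+v_k^\circ(s)+(He_k)(s).
\]
If the path of user $k$ agrees with $x_k^\circ$ up to stage $s$, the right side is $u_k^\circ(s)$ by (\ref{eq:u}).
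A new mismatch therefore requires that $k$ be exceptional, that $k\in B_s$, or that $|u_k^\circ(s)|\le\Lambda^A\Delta_s$.
Given its past, $u_k^\circ(s)$ is Gaussian with variance $L_R(s,s)^2\ge\lambda_T$.
By (ii) and $|B_s|\le\theta K$, the new mismatches form a fraction at most $\Lambda^A\Delta_s$ of the users.
This proves $(\mathrm I_{s+1})$ when $A_2$ is large enough.

On $\Omega\cap\mathcal C_{T-1}$, the empirical path law is thus within $\Delta_T+2^{T+1}\theta<K^{-1/30}$ of $\mu_T$.
Together with (\ref{eq:Omega}), this proves (\ref{eq:hybrid}) for $s=T$.

\emph{Small local fields.}
Let $s<T$ and $d=d_s$.
By (\ref{eq:coef}), on $\Omega\cap\mathcal C_s$ we have $a:=\ip{\hat{\vec r}(s)}{\vec p_s}\ge\frac12\sqrt{\lambda_T}$.
The number $a$ is determined before $\vec\xi_s$ is drawn.
Condition on that past, and suppose that $a\ge\frac12\sqrt{\lambda_T}$.
By (\ref{eq:c2}), $\hat{\vec u}(s)$ is a fixed vector plus $a$ times the projection of $\vec\xi_s$ onto a subspace of codimension at most $T+1$.

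On any set of $d$ users, the covariance of this projection is the identity minus a matrix of rank at most $T+1$.
If all these users have $|\hat u_k(s)|\le\varepsilon'$, then a standard Gaussian vector of dimension $d-T-1$ lies in a fixed ball of radius $\varepsilon'\sqrt d/a$.
Bounding its density by the maximum, we see that this has probability at most
\[
\bigl(A\varepsilon'/\sqrt{\lambda_T}\bigr)^{d-T-1}\le K^{-0.14d}.
\]
There are at most $(eK/d)^d\le K^{0.1d}$ sets of $d$ users.
Hence $P_J(\mathcal A_s)\le P_J(\Omega^c)+K^{-0.04d}\le2e^{-d}$, which completes the proof of (\ref{eq:hybrid}).

\end{document}
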